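# A Short Proof of Hadamard Differentiability for the Sorting Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Hadamard differentiability of the vector-valued sorting operator, Theorem 5.1.1 of Feng (2025). In a constant direction, the theorem only asks for the derivative of a distribution function. The difference quotient and its proposed limit are both additive in the weight and monotone in the direction, so one chain of inequalities gives the general case. The proof treats any number of thresholds at once, is uniform over all threshold values, and does not use the coarea formula. It also gives the Lipschitz companion theorem under the rank condition that the original proof uses. An example shows that the companion is false under the weaker, literal reading of that condition.

**Keywords:** Optimal treatment allocation, Sorting operator, Hadamard differentiability, Clarke Jacobian

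**JEL Codes:** C14, C38, C44

## 1 Introduction

An optimal allocation typically treats an individual when several scores all exceed their thresholds. If $h:E\subset\mathbb R^n\to\mathbb R^k$ collects the scores and $c\in\mathbb R^k$ the thresholds, then the welfare, cost and coverage of the rule have the form

$$F_f(h,c):=\int_E 1\left(h(x)>c\right)f(x)\,dx \tag{1}$$

for suitable weights $f$. This is the *sorting operator*. Inference with estimated scores requires its derivative with respect to $h$, and the indicator prevents differentiation under the integral sign.

Theorem 5.1.1 of Feng (2025) expresses this derivative through integrals over level sets of $h$. That draft does not single out a main theorem. We take this one, since it is the result for which the draft develops its geometric measure theory. We also treat Proposition 5.1.2 and Theorem 5.1.3, which are proved jointly with it. The duality and estimation results in sections 4 and 6 of the draft are outside our scope.

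Our starting point is that a constant change of the scores is a change of the thresholds:

$$F_f(h+ta,c)=F_f(h,c-ta),\qquad a\in\mathbb R^k.$$

The right side is easy to differentiate once $h$ has a continuous density under the weight $f$. For a general continuous direction, we cut $f$ into finitely many pieces on which the direction is almost constant, and use monotonicity. We never have to analyze a perturbed boundary.

## 2 Literature

Surface-integral formulas for derivatives of probabilities appear in Kim and Pollard (1990) and, for several inequalities depending on a finite-dimensional parameter, in Uryasev (1994). Lemma 1 of Chernozhukov et al. (2015) treats a scalar parametric index that is monotone in one coordinate. Chernozhukov et al. (2018) establish Hadamard differentiability for $k=1$ by calculus on manifolds. Chen and Gao (2026) compute pathwise derivatives of upper contour integrals from the generalized Leibniz rule.

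The theorem for general $k$ is due to Feng, Hong and Nekipelov (2026, Theorem 3.2.1), and Feng (2025) adapts an earlier version of their text. Theirs is the only proof of the full statement that we know. As presented in Feng (2025), it has five stages:

1. Slice the difference quotient by the coarea formula.
2. Cover all nearby level sets by common implicit-function charts.
3. Pass to the limit in integrals with a variable threshold.
4. For $k>1$, expand a product of indicators into $2^k-1$ terms and discard those of higher order.
5. Obtain uniformity in $c$ by a separate continuous-convergence argument.

We keep local coordinates and a determinant identity, but use them only to compute the density of the unperturbed $h$. The limit argument in all five stages is replaced by the mean value theorem and display (8) below.

Comparison arguments already occur in Feng's proof. It replaces a varying direction by $H\pm\zeta$ (part 1, step 4), and it bounds $H$ by constants on one-dimensional fibres (parts 3 and 4). Our contribution is to make the comparison before any slicing, so that only constant directions need to be differentiated. The device is that of upper and lower Darboux sums. The change of variables that gives the density is classical.

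## 3 Synopsis

Section 4 contains the complete proof of the main theorem. Section 5 treats Lipschitz scores and is not needed for section 4. The standard results that we cite are stated in the Technical addendum.

## 4 On Smooth Scores

### 4.1 Setting and Statements

Let $E\subset\mathbb R^n$ be open, let $1\leqslant k\leqslant n$, and let $h:E\to\mathbb R^k$. Vector inequalities are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $Jh=\sqrt{\det(\nabla h\,\nabla h^T)}$. Lebesgue and Hausdorff measures are denoted by $\mathcal L_d$ and $\mathcal H_d$. In dimension zero both are counting measure, and an empty determinant equals 1.

**Assumption 4.1.1.** *The weight $f$ is continuous, and its support $K_f$ is a compact subset of $E$.*

**Assumption 4.1.2.** *The map $h$ is $C^1$, and $Jh>0$ on $K_f$.*

Call a function $g$ *admissible* if it satisfies these assumptions in place of $f$. If $g$ is admissible, then so are $g^+$, $g^-$, $|g|$ and $\rho g$ for every continuous $\rho$.

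Let $\Gamma_i(c)=\{y\in\mathbb R^k: y_i=c_i,\ y_l>c_l\text{ for all }l\neq i\}$ be the $i$-th face of the orthant $\{y>c\}$. For admissible $g$ and continuous $H=(H_1,\dots,H_k):E\to\mathbb R^k$, put

$$p_g(y):=\int_{h^{-1}(y)}\frac{g}{Jh}\,d\mathcal H_{n-k},\qquad \Lambda_g(H,c):=\sum_{i=1}^k\int_{\Gamma_i(c)}p_{H_ig}\,d\mathcal L_{k-1}, \tag{2}$$

where $g/Jh$ is zero off the support of $g$. Then $\Lambda_f(H,c)$ is formula (21) of Feng (2025). For $k=1$ it reduces to $\int_{h^{-1}(c)}Hf/\|\nabla h\|\,d\mathcal H_{n-1}$, which is formula (22) there. For $t\neq0$, write

$$\Delta^t_g(H,c):=\frac{F_g(h+tH,c)-F_g(h,c)}{t}.$$

**Theorem 4.1.1** (Theorem 5.1.1 in Feng (2025))**.** *Let Assumptions 4.1.1 and 4.1.2 hold. There is a constant $C$ such that, for every continuous $H:E\to\mathbb R^k$,*

$$\sup_{c\in\mathbb R^k}|\Lambda_f(H,c)|\leqslant C\max_i\sup_{K_f}|H_i|. \tag{3}$$

*If $0\neq t_m\to0$ and the Borel maps $H^m$ converge to $H$ uniformly on $K_f$, then*

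$$\sup_{c\in\mathbb R^k}\left|\Delta_f^{t_m}(H^m,c)-\Lambda_f(H,c)\right|\to0. \tag{4}$$

*In particular, $F_f(\cdot,c)$ is Hadamard differentiable at $h$ tangentially to $C(E,\mathbb R^k)$, uniformly in $c$, with derivative $\Lambda_f(\cdot,c)$.*

The original statement asks for (4) only with continuous $H^m$ and with $c$ in a compact subset of $h(E)$.

**Proposition 4.1.2** (Proposition 5.1.2 in Feng (2025))**.** *For every admissible $g$, the function $p_g$ is continuous on $\mathbb R^k$ with compact support, and*

$$\int_E1\left(h(x)\in A\right)g(x)\,dx=\int_Ap_g(y)\,dy\qquad\text{for all Borel }A\subset\mathbb R^k. \tag{5}$$

### 4.2 The Comparison Argument

PROOF OF PROPOSITION 4.1.2 AND THEOREM 4.1.1.

**part 1** *The density.* Near each point of the support of $g$, the inverse function theorem provides $n-k$ coordinates $z(x)$ of $x$ such that $\Phi=(h,z):U\to V$ is a $C^1$ diffeomorphism of open sets. The proposition is linear in $g$, so by a partition of unity we may assume that $g$ is supported in one such $U$.

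Let $\Psi=\Phi^{-1}$. Put $q=(g\circ\Psi)\,|\det\nabla\Psi|$ on $V$ and $q=0$ elsewhere, so that $q$ is continuous on $\mathbb R^k\times\mathbb R^{n-k}$ with compact support. Changing variables,

$$\int_E1\left(h(x)\in A\right)g(x)\,dx=\int_A\left[\int q(y,z)\,dz\right]dy.$$

The bracket is continuous in $y$ with compact support. It remains to identify it with $p_g(y)$.

Let $G=\nabla\Psi^T\nabla\Psi$, so that $G^{-1}=(\nabla\Phi\,\nabla\Phi^T)\circ\Psi$. In blocks of sizes $k$ and $n-k$,

$$G\begin{pmatrix}(G^{-1})_{11}&0\\(G^{-1})_{21}&I\end{pmatrix}=\begin{pmatrix}I&G_{12}\\0&G_{22}\end{pmatrix}.$$

Taking determinants and square roots gives

$$|\det\nabla\Psi|\cdot(Jh\circ\Psi)=\sqrt{\det\left(\nabla_z\Psi^T\nabla_z\Psi\right)}. \tag{6}$$

The right side is the surface element of the injective parametrization $z\mapsto\Psi(y,z)$ of $U\cap h^{-1}(y)$. Hence $\int q(y,z)\,dz=p_g(y)$ for every $y$, which proves the proposition.

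The bound (3) follows with $C=\sup_c\Lambda_{|f|}(\mathbf 1,c)$. This is finite because $p_{|f|}$ is bounded with compact support.

**part 2** *Constant directions.* Let $g$ be admissible. By (5), $S(c):=F_g(h,c)=\int_{y>c}p_g(y)\,dy$. Since $p_g$ is continuous with compact support, $S$ has the uniformly continuous partial derivatives

$$\partial_iS(c)=-\int_{\Gamma_i(0)}p_g(c+w)\,d\mathcal L_{k-1}w.$$

For each $a\in\mathbb R^k$, the mean value theorem therefore gives, as $t\to0$,

$$\Delta_g^t(a,c)=\frac{S(c-ta)-S(c)}{t}\to\Lambda_g(a,c)\qquad\text{uniformly in }c\in\mathbb R^k. \tag{7}$$

**part 3** *All directions.* Both $\Delta_g^t(H,c)$ and $\Lambda_g(H,c)$ are linear in $g$, so we may assume $f\geqslant0$. Both depend on $H$ only through its values on the support of $g$. When $g\geqslant0$, both are nondecreasing in $H$, for either sign of $t$.

Fix $\epsilon>0$. By continuity of $H$ and a partition of unity, we can write $f$ as a finite sum of admissible $f_j\geqslant0$ and choose vectors $a_j\in\mathbb R^k$ with

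$$H+\epsilon\mathbf 1\leqslant a_j\leqslant H+3\epsilon\mathbf 1\qquad\text{on the support of }f_j.$$

For large $m$ we have $H^m\leqslant a_j$ on that support, for every $j$. By (7), uniformly in $c$,

$$\Delta_f^{t_m}(H^m,c)\leqslant\sum_j\Delta_{f_j}^{t_m}(a_j,c)=\sum_j\Lambda_{f_j}(a_j,c)+o(1)\leqslant\Lambda_f(H,c)+3C\epsilon+o(1). \tag{8}$$

Replacing $(t_m,H^m,H)$ by $(-t_m,-H^m,-H)$ changes the signs of $\Delta_f^{t_m}(H^m,c)$ and $\Lambda_f(H,c)$, so (8) also gives the matching lower bound. Since $\epsilon$ is arbitrary, (4) follows. ■

**Remark 4.2.1.** Feng (2025) also lists two alternative hypotheses. Assumption 5.1.1′ makes the preimages of small neighborhoods of the thresholds relatively compact in $E$, and Assumption 5.1.2′ requires $Jh>0$ only on $K_f\cap h^{-1}(c)$. For $k=1$ and uniformly bounded directions, the difference quotient involves only points with $|h-c|=O(|t_m|)$. Multiplying $f$ by a continuous cutoff therefore reduces both variants to Theorem 4.1.1, for a compact set of thresholds and for a single threshold respectively.

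## 5 On Lipschitz Scores

### 5.1 The Same Argument under Lower Regularity

Now let $h$ be Lipschitz. Its Clarke Jacobian $\partial h(x)$ is the convex hull of all limits of $\nabla h(x')$ as $x'\to x$ through points of differentiability. For a set $I$ of $k$ coordinates, put $d_I=|\det(\partial h/\partial x_I)|$. Continuity of $f/d_I$ is understood relative to the set on which this quotient is defined.

**Assumption 5.1.1.** *The weight $f$ is bounded and Borel, and its support $K_f$ is a compact subset of $E$.*

**Assumption 5.1.2.** *For each $x\in K_f$ there is a set $I$ such that, in every matrix of $\partial h(x)$, the columns in $I$ form an invertible matrix.*

**Assumption 5.1.3.** *For every $y$ and for $\mathcal H_{n-k}$-almost every $x\in h^{-1}(y)$, the map $h$ is differentiable at $x$, and $f/d_I$ is continuous at $x$ for each $I$ with $d_I(x)>0$.*

The first and third of these are Assumptions 5.1.3 and 5.1.5 of Feng (2025). Assumption 5.1.4 there asks that the Clarke Jacobian have full rank and that $Jh$ be locally bounded away from zero. The proof there applies the Lipschitz implicit function theorem to a block of coordinates, which requires full rank in the sense of our Assumption 5.1.2. It is weaker to ask only that each matrix have rank $k$; see Bartl and Fabian (2021) on a related distinction. Example 5.1 shows that the weaker condition does not suffice.

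**Theorem 5.1.1** (Theorem 5.1.3 in Feng (2025), with the rank condition made explicit)**.** *Theorem 4.1.1 and Proposition 4.1.2 remain true for Lipschitz $h$ when Assumptions 5.1.1 to 5.1.3 replace Assumptions 4.1.1 and 4.1.2.*

PROOF. The admissible weights are again closed under taking $g^\pm$ and $|g|$, and under multiplication by continuous functions. Parts 2 and 3 use only this fact and the proposition, so only part 1 needs attention.

**step 1** By Theorem T.1.2, we may take $\Phi=(h,z):U\to V$ bi-Lipschitz, where $z$ lists the coordinates outside $I$. As before, we may assume that $g$ is supported in $U$. Let $R$ be the Borel set of points of $U$ where $h$ is differentiable.

For $x\in R$, the bi-Lipschitz bound shows that $\nabla\Phi(x)$ has an inverse of norm at most $\operatorname{Lip}\Psi$, and that this inverse is the derivative of $\Psi$ at $\Phi(x)$. Thus $d_I=|\det\nabla\Phi|$ is bounded away from zero on $R$, and (6) holds on $\Phi(R)$.

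Put $q=(g/d_I)\circ\Psi$ on $\Phi(R)$ and $q=0$ elsewhere. This function is bounded and Borel, with compact support in $V$. By Theorem T.1.3, (5) holds with $\int q(y,z)\,dz$ in place of $p_g(y)$.

**step 2** Let $N_y$ be the image under $z$ of the exceptional subset of $h^{-1}(y)$ in Assumption 5.1.3. A coordinate projection does not increase Hausdorff measure, so $N_y$ is $\mathcal L_{n-k}$-null. Hence, for every $y$, (6) holds for almost every $z$ with $(y,z)\in V$. Theorem T.1.3 gives $\int q(y,z)\,dz=p_g(y)$.

Let $y_m\to y$ and $z\notin N_y\cup\bigcup_mN_{y_m}$. If $(y,z)\in V$, then $q(y_m,z)\to q(y,z)$ by Assumption 5.1.3. Otherwise $q$ vanishes near $(y,z)$. Bounded convergence gives $p_g(y_m)\to p_g(y)$. ■

### 5.2 On the Rank Condition

**Example 5.1.** We construct a Lipschitz $h:\mathbb R^2\to\mathbb R$ and a weight $f\geqslant0$ with the following properties:

- Assumptions 5.1.1 and 5.1.3 hold.
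- $0\notin\partial h(x)$ for every $x$, and $Jh\geqslant1$ wherever it is defined.
- The function $t\mapsto F_f(h+t,0)$ is not differentiable at $0$.

We fill a half-plane with small pyramids, a standard device for differential inclusions (Dacorogna and Marcellini, 1999).

**step 1** *Construction.* Use the linear coordinates $u=2(x_1+x_2)$ and $v=x_2/2$. Consider the closed dyadic squares $Q$ of the $(u,v)$-plane that lie in $\{x_1>0\}$ and satisfy $\operatorname{diam}Q\leqslant\min(1,x_1^2)$ for all $x\in Q$, with the diameter measured in $x$. Call the maximal ones *cells*. They cover $\{x_1>0\}$ and have disjoint interiors.

Let $\varphi$ be the $(u,v)$-distance to the complement of the union of the cell interiors. It is Lipschitz, vanishes for $x_1\leqslant0$, and satisfies $0\leqslant\varphi\leqslant x_1^2$. Choose a continuous $\chi\geqslant0$ with compact support and $\int\chi(0,x_2)\,dx_2=1$. Put

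$$h=x_1+\varphi,\qquad f=\chi\,|\partial_1h|,$$

with $f=0$ where $h$ is not differentiable.

**step 2** *The hypotheses.* The diagonals cut each cell into four triangles of equal area. On these, in cyclic order, $\nabla h$ equals

$$(3,2),\qquad(1,\tfrac12),\qquad(-1,-2),\qquad(1,-\tfrac12).$$

For $x_1\leqslant0$, including the axis $x_1=0$, we have $\nabla h=(1,0)$. Every point with $x_1>0$ lies in a closed triangle, so no other gradient occurs. All five vectors have norm at least $1$ and inner product at least $1/2$ with $(1,-1)$. This proves the second property.

On the sides of a cell, $h=x_1$ is not constant. Nor is $h$ constant on a half-diagonal, because the two adjacent gradients are not parallel. Each level set therefore meets the edges of the triangles in a countable set. Off these edges and the axis, $h$ is locally affine and $f$ is continuous. On the axis, the only nonzero partial derivative is $\partial_1h$, and $f/|\partial_1h|=\chi$ wherever it is defined. This proves the first property.

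**step 3** *The one-sided derivatives.* As $t\downarrow0$,

$$F_f(h+t,0)-F_f(h,0)=\int_{-t<x_1\leqslant0}\chi\,dx=t+o(t).$$

Let $W_t$ be the union of the cells that meet $\{0<x_1\leqslant t\}$. These cells have diameter at most $t^2$. Both $W_t$ and $\{0<h\leqslant t\}$ lie between the strips $\{0<x_1\leqslant t-t^2\}$ and $\{0<x_1\leqslant t+t^2\}$. The mean of $|\partial_1h|$ on each cell is $(3+1+1+1)/4=3/2$. By uniform continuity of $\chi$,

$$F_f(h,0)-F_f(h-t,0)=\int_{W_t}f\,dx+O(t^2)=\frac32\int_{W_t}\chi\,dx+o(t)=\frac32t+o(t).$$

The right derivative is $1$ and the left derivative is $3/2$. So Theorem 5.1.3 of Feng (2025) is false if full rank means only that every matrix in the Clarke Jacobian has rank $k$.

The February 2026 version of Feng, Hong and Nekipelov additionally requires every $d_I$ to be nonzero almost everywhere on each level set. The example does not address that version.

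## T Technical addendum

### T.1 Cited results

Section 4 uses Theorem T.1.1 and only the $C^1$ cases of Theorems T.1.2 and T.1.3.

**Theorem T.1.1** (Partition of unity)**.** *Given an open cover of a compact set $K\subset\mathbb R^n$, there are finitely many continuous $\rho_j\geqslant0$, each with compact support in one member of the cover, such that $\sum_j\rho_j=1$ on $K$.*

**Theorem T.1.2** (Inverse function theorem)**.** *Let $\Phi$ map a neighborhood of $x\in\mathbb R^n$ into $\mathbb R^n$. If $\Phi$ is $C^1$ and $\nabla\Phi(x)$ is invertible, then $\Phi$ restricts to a $C^1$ diffeomorphism between open neighborhoods of $x$ and $\Phi(x)$. If $\Phi$ is Lipschitz and every matrix in $\partial\Phi(x)$ is invertible, then it restricts to a bi-Lipschitz bijection between such neighborhoods.*

**Theorem T.1.3** (Integration through a parametrization)**.** *Let $W\subset\mathbb R^d$ be open, $d\leqslant n$, and let $\psi:W\to\mathbb R^n$ be injective and either $C^1$ or Lipschitz. Then $\psi$ is differentiable almost everywhere, and*

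$$\int_{\psi(W)}b\,d\mathcal H_d=\int_W(b\circ\psi)\sqrt{\det\left(\nabla\psi^T\nabla\psi\right)}\,d\mathcal L_d$$

*for every Borel $b$ that is nonnegative or makes either side absolutely convergent.*

The Lipschitz case of Theorem T.1.2 is due to Clarke (1976). For Theorem T.1.3, see sections 3.1 and 3.3 of Evans and Gariepy (2015). Its $C^1$ case is the ordinary change of variables formula when $d=n$, and the usual formula for a surface integral when $d<n$.
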